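# Limits of Analytical Solutions: The h-Categorizer Inverse Problem with a Weight Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted gradual semantics turns initial weights on the arguments of an attack graph into a ranking of those arguments. The inverse problem asks for weights that produce a given ranking, which may contain ties. For the weighted h-categorizer it has an analytical solution, but that solution relies on arbitrarily small weights. We ask how far it extends when all weights must lie in $[\ell,1]$, for a fixed rational $0<\ell<1$, and every argument has at most $\Delta$ attackers. For each fixed $\Delta\ge3$, the answer is decided by the number
$$\Delta_c(\ell)=\frac{1-\ell}{\ell^2}+\frac{\ell}{1+\ell},$$
which is never an integer. If $\Delta<\Delta_c(\ell)$, the problem can be solved in polynomial time, and rational weights suffice whenever any weights do. If $\Delta>\Delta_c(\ell)$, it is $\exists\mathbb R$-complete even on acyclic graphs, and some solvable instances have no solution by radicals. The algorithm also covers $\Delta\le2$ below the threshold, so for $\ell\le1/2$ every $\Delta$ is classified.

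## 1 Introduction

Abstract argumentation represents a debate as a directed graph of arguments and attacks. A weighted gradual semantics combines this graph with an *initial weight* for each argument to compute *acceptability degrees*, and hence a ranking [1]. The *inverse problem* starts from the ranking and asks for the weights. It was first treated numerically [2]. Oren, Yun, Libman, Baptista and Vesic [3] then solved it analytically: one chooses sufficiently small degrees in the desired order and reads off the weights from a formula. Libman, Oren and Yun [4] extended this approach to a larger family of semantics.

These solutions may give every argument a weight close to zero. That is unsuitable if the weights measure credibility and all arguments are known to be reasonably credible. We therefore impose a *floor* $\ell$ on the weights. Equivalently, we start with all weights equal to 1 and allow each to change by at most $1-\ell$.

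Our main result locates the point at which efficient and analytical solutions cease to be available for the weighted h-categorizer. Fix a rational floor $\ell\in(0,1)$ and a bound $\Delta\ge3$ on the number of attackers, and allow ties in the ranking, as in [3]. Below $\Delta_c(\ell)$, a polynomial-time algorithm finds rational weights or shows that no weights exist. Above it, the problem is complete for the existential theory of the reals, and any real algebraic number can be forced into the field generated by the weights. For example, with weights in $[0.1,1]$ the problem is polynomial for 90 attackers per argument and $\exists\mathbb R$-complete for 91. The algebraic obstruction needs no complexity assumption.

Several constrained inverse problems have been studied. Oren and Yun [5] place intervals on the *degrees*, and show that feasibility under the h-categorizer can be tested at one corner of the resulting box. Kampik et al. [6] allow only some weights of a bipolar framework to change, and give existence conditions and a heuristic search. Inferring the *attacks* from weights and degrees is NP-complete for the h-categorizer [7]. We know of no earlier threshold or hardness result for a common weight floor. Here the input contains no numbers, only a graph and a ranking.

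Our final reduction uses established ideas. Encoding equations in a configuration whose order is known in advance goes back to Mnëv [8] and Shor [9]. We express multiplication through inversion as in [10], and use small perturbations as in [11]. Covering an interval by contracting maps to obtain a dense set of gadget values is a technique used for the independence polynomial in [12]. The main new work is to show that exact constants can be forced as soon as the threshold is crossed, and that propagation of bounds succeeds all the way up to it.

Section 2 recalls the semantics, and Section 3 states our theorem. Section 4 gives the algorithm. Sections 5 and 6 prove the lower bound, and Section 7 concludes.

## 2 Background

**Definition 2.1 (WAF).** A weighted argumentation framework is a triple $\langle\mathcal A,\mathcal D,w\rangle$ consisting of a finite set of arguments $\mathcal A$, attacks $\mathcal D\subseteq\mathcal A\times\mathcal A$, and weights $w:\mathcal A\to[0,1]$. We write $\mathtt{Att}(a)=\{b:(b,a)\in\mathcal D\}$.

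**Definition 2.2 (Weighted h-categorizer [1]).** The acceptability degrees of a WAF form the unique vector $x\in[0,1]^{\mathcal A}$ satisfying
$$x(a)=\frac{w(a)}{1+\sum_{b\in\mathtt{Att}(a)}x(b)}\qquad(a\in\mathcal A).$$
A *ranking* is a total preorder $\trianglerighteq$ on $\mathcal A$, with strict part $\triangleright$ and ties $\simeq$. The weights *realise* it if, for all $a$ and $b$, we have $a\trianglerighteq b$ exactly when $x(a)\ge x(b)$.

Existence and uniqueness are proved in [1] and in [3, Theorem 3.1]. They give the analytical inverse of [3]: a nonnegative vector $x$ is the degree vector of $w$ if and only if
$$w(a)=x(a)\Big(1+\sum_{b\in\mathtt{Att}(a)}x(b)\Big)\qquad(a\in\mathcal A).\tag{1}$$

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP. An *arithmetic system* is a finite set of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=x_k$. Deciding whether an arithmetic system has a real solution is $\exists\mathbb R$-complete (see [11, Section 1.2]).

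## 3 The Inverse Problem with a Floor

Throughout, $\ell\in(0,1)$ is a fixed rational number and $\Delta\ge1$ is a fixed integer. Implicit constants, including the exponents of running times, may depend on both.

**Definition 3.1 (Inverse problem with a floor).** An instance of $\mathrm{INV}(\ell,\Delta)$ is a ranking together with a graph $\langle\mathcal A,\mathcal D\rangle$ in which every argument has at most $\Delta$ attackers. A solution is a function $w:\mathcal A\to[\ell,1]$ realising the ranking.

**Theorem 3.2.** *Let $\Delta_c(\ell)=(1-\ell)/\ell^2+\ell/(1+\ell)$.*

1. *If $\Delta<\Delta_c(\ell)$, then solvability of $\mathrm{INV}(\ell,\Delta)$ is decidable in polynomial time. Every solvable instance has a rational solution, which can be found in polynomial time.*
2. *If $\Delta>\Delta_c(\ell)$ and $\Delta\ge3$, then solvability is $\exists\mathbb R$-complete, even for acyclic graphs. Moreover, for each real algebraic number $\alpha$ there is a solvable acyclic instance such that the weights of every solution generate a field containing $\alpha$.*

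The case $\Delta=\Delta_c(\ell)$ cannot occur. If $\ell=p/q$ in lowest terms, then $p^2\Delta_c(\ell)=q(q-p)+p^3/(p+q)$, which is not an integer. For $\ell\le1/2$ we have $\Delta_c(\ell)>2$, so the theorem then covers all $\Delta$.

**Example 3.3.** Let $\ell=1/2$ and $\Delta=3$, so that $\Delta_c(\ell)=7/3$. Consider the graph in the following table, with the ranking $a_0\triangleright a_1\simeq a_2\triangleright a_3\simeq a_4$.

| | $a_0$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ |
|---|---|---|---|---|---|
| Attackers | none | none | $a_1,a_3,a_4$ | $a_0$ | $a_0$ |
| Degree | $1$ | $1/2$ | $1/2$ | $1/4$ | $1/4$ |
| Weight | $1$ | $1/2$ | $1$ | $1/2$ | $1/2$ |

Let $z>y>x$ be the three degrees in any solution. The floor gives $y\ge1/2$. Then $y(1+y+2x)\le1$ gives $x\le1/4$, and $x(1+z)\ge1/2$ gives $z\ge1$. Hence the table shows the only solution.

The example indicates where the threshold comes from. Put
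$$g(l)=1/l-1-(\Delta-1)\ell.$$
If an argument and $\Delta-1$ of its attackers have degree at least $\ell$, then its last attacker has degree at most $g(\ell)$. An argument of such low degree with a single attacker forces that attacker up to at least $\ell/g(\ell)-1$. When $g(\ell)>0$, this exceeds the original bound $\ell$ exactly above the threshold, because
$$\Delta>\Delta_c(\ell)\iff g(\ell)<\frac{\ell}{1+\ell}.\tag{2}$$

It will be convenient to work with the inequalities directly.

**Definition 3.4 (Constraint system).** A *constraint* $[y;z_1,\dots,z_d]$, where $0\le d\le\Delta$ and variables may repeat, stands for
$$\ell\le y(1+z_1+\dots+z_d)\le1.$$
Its *head* is $y$. A *system* is a finite set of constraints, to be solved in positive reals. It is *grounded* if its variables can be listed so that each is the head of a constraint, called its defining constraint, in which all the $z_i$ come earlier.

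An instance gives a system with one variable for each class of tied arguments and one constraint for each argument. By (1), solving the instance amounts to solving this system with the variables in the prescribed strict order. We also need a converse.

**Lemma 3.5.** *From a grounded system and a total preorder on its variables, one can construct in polynomial time an acyclic instance whose solutions correspond to the solutions of the system that induce this preorder. The values of the variables lie in the field generated by the corresponding weights.*

*Proof.* For each constraint $[y;z_1,\dots,z_d]$, create $\Delta$ arguments labelled $y$. For $i=1,\dots,d$, let each of them be attacked by the $i$th argument created for the defining constraint of $z_i$. These $d$ attackers are distinct. The graph is acyclic, since only arguments of defining constraints attack, and attacks between them follow the listing of the variables.

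Rank the arguments by their labels. In any solution, equally labelled arguments have equal degrees, and (1) gives the correspondence. In an acyclic graph, the degrees are obtained from the weights by field operations. ∎

## 4 Computing Initial Weights below the Threshold

Assume $\Delta<\Delta_c(\ell)$, and put
$$h=\frac{\ell^2}{2(1+\ell)},\qquad m=\ell-h,\qquad \kappa=\ell(\Delta_c(\ell)-\Delta)>0.$$
Then $m-h=\ell/(1+\ell)$ and $1+\Delta\ell-1/\ell=2h-\kappa$.

**Lemma 4.1.**

*(a) Suppose $y,z_1,\dots,z_d\in(0,\ell]$, $d\le\Delta$ and $y(1+\sum z_i)\ge1$. Then the entries at any two different positions of $(y,z_1,\dots,z_d)$ have sum at least $2m+\kappa$.*

*(b) For $0\le a\le h$, we have $(m+a)(1+m-a)\ge(m-a)(1+m+a)\ge\ell$. Also $m(1+m)>\ell$.*

*(c) We have $(m-h)(1+2(m-h))>\ell$.*

*Proof.* For (a), observe that
$$1+\Delta\ell-\sum_i(\ell-z_i)\ge1+\sum_i z_i\ge\frac1y\ge\frac1\ell+(\ell-y).$$
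The nonnegative numbers $\ell-y$ and $\ell-z_i$ therefore sum to at most $2h-\kappa$, which gives the claim.

For (b), the two products are $m+m^2\pm a-a^2$. The smaller is strictly decreasing in $a$ and equals $\ell$ at $a=h$. Part (c) follows from $2(m-h)>\ell$. ∎

Let $y_1<\dots<y_n$ be the variables of an instance. Replace the order conditions by $y_i+\varepsilon\le y_{i+1}$. We compute with rational functions of $\varepsilon$, comparing them by their values for all sufficiently small $\varepsilon>0$. The *limit* of such a function is its value at $\varepsilon=0$. The following procedure is modelled on unit propagation for Horn formulas.

**Algorithm 1 (Propagating bounds).** Start with $y_i=m+i\varepsilon$ and all variables unmarked. A variable is marked *raised* when it is increased, and *lowered* when it is decreased. While some inequality is violated, apply the corresponding step.

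1. Suppose $y(1+\sum z_i)>1$. If all its variables are raised, reject. Otherwise decrease the variable that is not raised until equality holds.
2. Suppose $y(1+\sum z_i)<\ell$. If all its variables are lowered, reject. Otherwise increase the variable that is not lowered until equality holds.
3. Suppose $y_i+\varepsilon>y_{i+1}$. If $y_i$ is raised and $y_{i+1}$ is lowered, reject. Otherwise, set $y_{i+1}=y_i+\varepsilon$ if $y_i$ is raised, and set $y_i=y_{i+1}-\varepsilon$ if it is not.

*Proof of Theorem 3.2(1).* No variable receives both marks. We show by induction that the steps are well defined, that raised values have limits in $[m,m+h]$, and that lowered values have limits in $[m-h,m]$.

In step 1 we have $d\ge1$, since $\ell<1$. Lemma 4.1(a), applied to the limits, shows that at most one position holds a variable that is not raised. Its new limit $v$ is positive: this is clear for the head, and otherwise $v\ge g(\ell)>0$. Applying (a) to the new limits gives
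$$0\le m-v\le(v'-m)-\kappa\tag{3}$$
for the limit $v'$ of each other variable in the constraint.

In step 2, part (c) gives $d\le1$. If $d=0$, the new value is $\ell=m+h$. If $d=1$, then $m(1+m)>\ell$ shows that one position holds a lowered variable, say with limit $m-a$. By (b), the new limit of the other variable is at most $m+a$.

In step 3, the initial values show that a violation requires $y_i$ to be raised or $y_{i+1}$ to be lowered. The step copies that variable's mark and limit. This completes the induction.

Next we bound the running time. Every new value is computed only from marked values, so it has a derivation tree whose leaves are applications of step 2 with $d=0$. Along a path from a leaf to the root, the distance of the limit from $m$ starts at $h$ and never increases. By (3), step 1 occurs at most $h/\kappa$ times on the path. Between any two occurrences of step 2 there is one of step 1, since no other step derives a lowered value from raised ones. A consecutive run of step 3 just adds $j\varepsilon$ for an integer $|j|<n$.

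After contracting these runs, the trees have bounded size. Thus only $n^{O(1)}$ values can occur, each a rational function of bounded degree with coefficients of $O(\log n)$ bits. Each variable moves in only one direction, so the algorithm stops in polynomial time.

Finally, consider any sufficiently small real $\varepsilon>0$. By induction and monotonicity, each raised value is a lower bound, and each lowered value an upper bound, for every solution with gaps at least $\varepsilon$. Rejection shows that there is no such solution. As this holds for all small $\varepsilon$, the instance is unsolvable.

If the algorithm does not reject, its values solve the system for all small $\varepsilon$. The bounds on degrees and coefficients allow us to take a rational $\varepsilon$ with $O(\log n)$ bits. Formula (1) then gives rational weights. ∎

## 5 Forcing Degrees above the Threshold

In this section and the next, assume $\Delta\ge3$ and $\Delta>\Delta_c(\ell)$. In particular, $\Delta\ell>1/\ell-1$. A system *pins* a variable to $v$ if it has a rational solution and the variable equals $v$ in all its solutions. Our aim is the following result.

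**Theorem 5.1.** *For every rational $v$ in $J=(\ell/3,\,1-\ell/3)$, some grounded system pins a variable to $v$.*

### 5.1 Anchors and bounds

We use the distance $\rho(x,y)=|\ln x-\ln y|$ on positive numbers. It is preserved by scaling and inversion, and $\rho(\sum x_i,\sum y_i)\le\max_i\rho(x_i,y_i)$. Differentiating $t\mapsto\ln(\beta+e^t)$ also gives
$$\rho(\beta+s,\beta+s')\le\lambda\,\rho(s,s'),\qquad\lambda=\frac{\Delta}{\Delta+1-\ell}<1,\tag{4}$$
whenever $\beta\ge1-\ell$ and $s,s'\in(0,\Delta]$.

Let $\Omega$ be the smallest set that contains 1 and is closed under $\omega\mapsto1/(1+d\omega)$ for $d=1,2,3$. Take a sequence $1=\omega_0,\dots,\omega_k$ with $\omega_i=1/(1+d_i\omega_{i-1})$. The constraints $[y_0;\,]$ and $[y_i;y_{i-1},\dots,y_{i-1}]$, with $d_i$ repetitions, form a grounded system. It is solved by $y_i=\omega_i$ for $i<k$ together with any $y_k\in(\ell\omega_k,\omega_k)$. We call it an *anchor* for $y_k$ with that range. Anchors let us introduce a new variable near any point of the open set
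$$V=\bigcup_{\omega\in\Omega}(\ell\omega,\omega).$$

**Lemma 5.2.** *We have $(\ell/3,3/4)\subseteq V$. If $\ell<3/4$, then $(\ell/4,1)\subseteq V$. Consequently $J\subseteq V$ for every $\ell$.*

*Proof.* Every $x\in[1/3,3/4]$ equals $1/(1+dx')$ for some $x'\in[1/3,3/4]$ and $d\in\{1,2,3\}$. By (4), the supremum $\gamma$ of the distances from points of this interval to $\Omega$ satisfies $\gamma\le\lambda\gamma$. So $\Omega$ is dense in the interval, which proves the first claim. The second follows by also using $1,1/4\in\Omega$. If $\ell\ge3/4$, the first interval contains $J$, and otherwise the second does. ∎

**Definition 5.3 (Enforceable bounds).** A rational number $v$ belongs to $L$ if some grounded system has a variable that is at least $v$ in every solution and equals $v$ in some rational solution. The set $U$ is defined likewise, with "at most" in place of "at least".

Both sets lie in $(0,1]$. The constraint $[y;\,]$ shows that $\ell\in L$ and $1\in U$.

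**Lemma 5.4.** *Let positive rationals satisfy $v_0(1+v_1+\dots+v_d)=1$, where $d\le\Delta$.*

*(i) If $v_1,\dots,v_d\in L$, then $v_0\in U$.*

*(ii) If $v_1=\dots=v_k\in V$ for some $k\ge1$, and $v_0,v_{k+1},\dots,v_d\in L$, then $v_1\in U$.*

*If the product is $\ell$ instead of $1$, the same rules hold with $L$ and $U$ exchanged. All these rules also hold for positive reals and the closures $\overline L,\overline U$.*

*Proof.* Take disjoint systems for the given bounds, add one new variable for the number to be bounded, and add the constraint corresponding to the product. In (i), this constraint defines the new variable. In (ii), give the variable an anchor. The stated values extend the given rational solutions, and monotonicity gives the bound in every solution. The statement about closures follows by continuity, since $V$ is open. ∎

### 5.2 Density

We use two elementary facts about sums. First, if $0<2a\le b$, the sums of at most $k$ elements of $[a,b]$ cover $[a,kb]$. Second, if $0<a\le\ell/3$ and $b\ge2\ell/3$, then
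$$\text{the sums of at most $k$ elements of }[a,b]\cup\{\ell\}\text{ cover }[a,(k-1)\ell+b].\tag{5}$$
Indeed, they include the intervals $j\ell+[a,2b]$ for $0\le j\le k-2$ and the interval $(k-1)\ell+[a,b]$, and consecutive intervals meet.

**Lemma 5.5.** *We have $I_L\subseteq\overline L$ and $I_U\subseteq\overline U$, where*
$$\begin{aligned}
I_L&=[\ell/3,\,3\ell/4],& I_U&=[1/3,\,3/4]&&\text{if }\ell\ge3/4,\\
I_L&=[\ell/4,\,2\ell/3],& I_U&=[1/2,\,1]&&\text{if }\ell<3/4.
\end{aligned}$$

*Proof.* Let $\gamma<\infty$ be the supremum of all distances $\rho(l,L)$ for $l\in I_L$ and $\rho(u,U)$ for $u\in I_U$. It suffices to prove $\gamma\le\lambda\gamma$.

Every $l\in I_L$ equals $\ell/(1+s)$, where $s$ is a sum of at most three elements of $I_U$. Approximate the summands by elements of $U$. Rule (i) and (4) give $\rho(l,L)\le\lambda\gamma$.

Likewise, $\rho(u,U)\le\lambda\gamma$ whenever $1/u-1$ is a sum of at most $\Delta$ elements of $I_L\cup\{\ell\}$. If $\ell\ge3/4$, this covers all of $I_U$ by (5), because $[1/3,2]\subseteq[\ell/3,11\ell/4]$.

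Now let $\ell<3/4$. We have $(\Delta-1/3)\ell>1$: use $\Delta\ge3$ if $\ell\ge3/7$, and $\Delta\ell>1/\ell-1$ otherwise. So (5) covers every $u\in[1/2,\,4/(4+\ell)]$.

For the remaining $u\in(4/(4+\ell),1]$, put $s=\ell(1+\Delta u)-1\le\Delta$. Then $s>1/2$, since
$$\begin{aligned}
1+s&\ge\ell+\tfrac{12\ell}{4+\ell}\ge\tfrac37+\tfrac{36}{31}&&\text{if }\ell\ge3/7,\\
1+s&\ge\ell+\tfrac9{10}\left(\tfrac1\ell-1\right)\ge\tfrac37+\tfrac65&&\text{if }\ell<3/7.
\end{aligned}$$
Thus $s$ is a sum of at most $\Delta$ elements of $I_U$. Approximate it by a sum $s'$ of equally many elements of $U$, and put $u'=(1-\ell+s')/(\Delta\ell)$. By (4), $\rho(u,u')\le\lambda\rho(s,s')$.

Rule (i) gives $l'=\ell/(1+s')\in L$, and we have $l'(1+\Delta u')=1$. If $u'\in(\ell/4,1)$, rule (ii) gives $u'\in U$. Otherwise, one of the elements $1$ and $1/(1+\ell)$ of $U$ lies between $u$ and $u'$. In either case we obtain $\rho(u,U)\le\lambda\gamma$. ∎

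The next step uses the exact value of the threshold.

**Lemma 5.6.** *If $\ell<3/4$, then $[\ell/4,1]\subseteq\overline L\cap\overline U$.*

*Proof.* Let $b\le1$ be largest with $[\ell/4,b]\subseteq\overline L$, and let $c\ge\ell/4$ be smallest with $[c,1]\subseteq\overline U$. Lemma 5.5 gives $b\ge2\ell/3$ and $c\le1/2$. If $b=1$, the map $l\mapsto1/l-1$ and rule (ii) give $c=\ell/4$, and we are done. Suppose, then, that $b<1$.

*Step 1: locating $b$ and $c$.* Applying the maps $u\mapsto\ell/(1+u)$ and $u\mapsto\ell/u-1$ to $[c,1]$, with rules (i) and (ii) respectively, gives
$$b\ge\frac{\ell}{1+c},\qquad c\ge\frac{\ell}{1+b}>\frac\ell2.\tag{6}$$
By (5) and rule (i), $\overline U$ contains the interval from $1/(1+(\Delta-1)\ell+b)$ to $1/(1+\ell/4)$. Minimality of $c$ therefore gives
$$c\,(1+(\Delta-1)\ell+b)\le1.\tag{7}$$
Hence $c(1+(\Delta-1)\ell+\ell/(1+c))\le1$. This expression increases with $c$, and by (2) it exceeds 1 at $c=\ell$. So $c<\ell$.

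For $l\in\overline L$, put
$$D(l)=[\,g(l)+\ell-b,\ \ 1/l-1-\ell/4\,].$$
By (5) with $k=\Delta-1$, and rule (ii), we have $D(l)\cap(\ell/4,1)\subseteq\overline U$. As $l$ runs through $[\ell/4,b]$, these intervals cover everything from $g(b)+\ell-b$ to beyond 1. Thus $c\le g(b)+\ell-b$.

The function $g(l)-\ell/(1+l)$ is decreasing, so (2) gives
$$g(l)<\frac{\ell}{1+l}\qquad(l\ge\ell).\tag{8}$$
If $b\ge\ell$, then $c\le g(b)<\ell/(1+b)$, contrary to (6). So $b<\ell$. Now (6) shows that $b$ and $c$ both exceed $\ell/(1+\ell)$, and hence
$$b+c-\ell>\frac{\ell(1-\ell)}{1+\ell}.\tag{9}$$

*Step 2: two implications.* First,
$$u\in\overline U,\quad u\ge\ell/3\quad\Longrightarrow\quad\ell/u-1\le b+c.\tag{10}$$
To see this, put $A=\ell/u-1\le2$. Sums of at most two elements of $[c,1]$ cover $[c,2]$. Since $\Delta\ge3$, rule (ii) gives $[A-2,A-c]\cap(\ell/4,1)\subseteq\overline L$. Maximality of $b<1$ gives $A-c\le b$. In particular, $\ell/3\notin\overline U$, because $b+c<2$.

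Second,
$$l\in\overline L,\quad l(1+7\ell/12)\le1\quad\Longrightarrow\quad g(l)\ge b+c-\ell.\tag{11}$$
Here the right endpoint of $D(l)$ is at least $\ell/3$. As $\ell/3\notin\overline U$, the whole interval lies above $\ell/3$. Its length is $(\Delta-2)\ell+b-\ell/4>\ell$, so its right endpoint exceeds $c$. By minimality of $c$, its left endpoint is at least $c$, as claimed.

*Step 3: a contradiction.* Substituting $c>\ell/(1+\ell)$, $b\ge2\ell/3$ and $\Delta\ge3$ into (7) gives $8\ell^2<3$. So $\ell<2/3$, and (11) applies to $l=\ell$. With (9), this gives $g(\ell)>0$, and hence $\ell<1/2$. It also gives
$$b+c\le g(\ell)+\ell\le\min\Big\{\ell+\frac{\ell}{1+\ell},\ \frac1\ell-1-\ell\Big\}<0.77.$$
For the last inequality, use the first term when $\ell\le5/11$ and the second otherwise.

Let $l$ be the largest element of the compact set $\overline L\cap[\ell,b+c]$, which contains $\ell$ by (9). Since $l(1+7\ell/12)<0.77\cdot31/24<1$, statements (11) and (9) give $g(l)>\ell/3$. By (8), $g(l)<1$, so rule (ii) gives $g(l)\in\overline U$.

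Put $l'=\ell/g(l)-1$. Then $l'>l$ by (8), and $l'\le b+c<1$ by (10). Rule (ii) gives $l'\in\overline L$, contradicting the choice of $l$. ∎

### 5.3 Exact constants

Density gives only approximate constants. To make them exact, we average inequalities around a cycle.

*Proof of Theorem 5.1.* By Lemmas 5.5 and 5.6, $L$ is dense near $1/2$ and $U$ is dense near $\ell/2$. Therefore the sets of rationals
$$S_{\ge}=\{\ell/u-1:u\in U\},\qquad S_{\le}=\{1/l-1:l\in L\}$$
are both dense near 1.

Choose $A^-<1<A^+$ in $S_{\ge}$ with $A^+-A^-<1/12$, and let $C\in(A^-,A^+)$ be rational. Define $x_0=1/2$ and $x_{i+1}=x_i+A_i-C$, where $A_i=A^-$ if $x_i\ge1/2$ and $A_i=A^+$ otherwise. All the $x_i$ lie within $1/12$ of $1/2$ and have a common denominator, so the sequence is eventually periodic. Keep one period and index it cyclically. The average of the $A_i$ over this period is $C$.

Introduce variables $H,X_i,Y_i$, with anchors whose ranges contain $1/(1+C)$, $x_i$ and $C-x_i$ respectively. These numbers lie in $(1/3,2/3)\subseteq V$. Take systems enforcing $K_i\le\ell/(1+A_i)$ as in Definition 5.3, and add the constraints
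$$[H;X_i,Y_i],\qquad[K_i;Y_i,X_{i+1}].$$
The indicated values give a rational solution. In every solution, $X_i+Y_i\le1/H-1$ and $Y_i+X_{i+1}\ge A_i$. Averaging around the cycle gives $H\le1/(1+C)$. Thus $U$ contains every rational in a neighbourhood of $1/2$.

Now let $v\in J\setminus\{1/2\}$ be rational. Choose $A\in S_{\ge}$ and $B\in S_{\le}$ close to 1, such that $\tau=B-A$ has the sign of $v-1/2$. Since $J$ is open and symmetric about $1/2$, we may assume that $A-u\in J$ for every $u$ in the closed interval between $1/2$ and $v$. If $u$ and $u+\tau$ both lie in that interval, rule (ii) gives
$$u\in U\ \Longrightarrow\ A-u\in L\ \Longrightarrow\ B-(A-u)=u+\tau\in U.$$
For small enough $|\tau|$, some $v-k\tau$ in that interval lies in the neighbourhood already covered. Hence $v\in U$.

So $U$ contains all rationals in $J$. Given any such rational $v$, choose $A\in S_{\ge}$ with $A-v\in J$. Then $v=A-(A-v)\in L$ by rule (ii). Identifying the distinguished variables of the systems for $v\in L$ and $v\in U$ gives a grounded system that pins a variable to $v$. ∎

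## 6 Encoding Polynomial Equations

A reduction must specify the ranking of all arguments without knowing a solution. We therefore encode solutions as arbitrarily small perturbations of a known assignment.

**Lemma 6.1.** *From an arithmetic system $\Psi$ in $x_1,\dots,x_n$, one can compute in polynomial time a set $\Psi'$ of equations in $t_0,\dots,t_N$ with the following properties.*

*(a) Each equation is either homogeneous linear, with boundedly many terms and bounded integer coefficients, or has the form $(1+t_i)(1+t_j)=1$ with $i,j\ge1$.*

*(b) If $t$ solves $\Psi'$ and $t_0\ne0$, then $(t_1/t_0,\dots,t_n/t_0)$ solves $\Psi$.*

*(c) If $\Psi$ is solvable, then $\Psi'$ has solutions with $t_0>0$ arbitrarily close to zero.*

*Proof.* Replace the three kinds of equation by $t_i=t_0$, $t_i+t_j=t_k$ and
$$(t_i+t_j)^2-(t_i-t_j)^2=(t_0+t_k)^2-(t_0-t_k)^2.$$
Introduce new variables for the sums, differences and squares. For each resulting equation $q=p^2$, introduce variables for $-p$ and $-q$ and three further variables $e_1,e_2,e_3$. Replace the equation by
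$$(1+p)(1+e_1)=(1-p)(1+e_2)=(1-q)(1+e_3)=1,\qquad e_1+e_2=2e_3.$$
These equations imply $2/(1-p^2)=2/(1-q)$, and hence $q=p^2$. This proves (b).

For (c), let $x$ solve $\Psi$, and put $t_0=\varepsilon$ and $t_i=\varepsilon x_i$ for $1\le i\le n$. For small $\varepsilon>0$, this extends to a solution of $\Psi'$, all of whose entries tend to zero with $\varepsilon$. ∎

*Proof of Theorem 3.2(2).* Membership in $\exists\mathbb R$ follows from (1). For hardness, we turn $\Psi'$ into a grounded system with a total preorder, and then apply Lemma 3.5.

*Constants.* Choose three anchors whose ranges contain $\ell/2$, $1/2$ and $1-\ell/2$ respectively. Choose a rational $\eta>0$ such that the closed $4\eta$-neighbourhoods of these points are disjoint, lie in $J$, and lie in the respective ranges. By Theorem 5.1, we can pin variables to
$$2/5,\qquad2\ell/5,\qquad1/2,\qquad\ell/2,\qquad1/2+\eta.$$
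We denote these variables by their values. The two constraints $[2/5;P,Q,R]$ and $[2\ell/5;P,Q,R]$ together say exactly that
$$P+Q+R=3/2.\tag{12}$$

The variables introduced by name below are called *mobile*. Each has a rational *base value* in one of the three neighbourhoods, and its own copy of the corresponding anchor. All other variables, namely those of the pinning systems and the auxiliary variables of the anchors, are *static*. Their base values are taken from fixed rational solutions of those systems. These values lie in a finite set $T$ that does not depend on $\Psi$.

*Inversion.* Introduce $X_0$ with base value $1/2+\eta$. For $i=1,\dots,N$, introduce $X_i,Y_i,Z_i$ with base values
$$\frac{p_i-1}{2},\qquad\frac1{p_i},\qquad\frac{\ell}{p_i},\qquad\text{where }p_i=2+\frac{2\eta}{k_i}.$$
Here the $k_i\ge2$ are distinct integers of magnitude $O(N)$, chosen so that these values avoid $T$. The values are pairwise distinct. Write
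$$t_0=X_0-\tfrac12-\eta,\qquad t_i=\frac{1+2X_i}{p_i}-1.$$

Add the constraints $[Y_i;X_i,X_i]$ and $[Z_i;X_i,X_i]$. Provided that $Z_i=\ell Y_i$, they hold exactly when $Y_i(1+2X_i)=1$. In that case, $(1+t_i)(1+t_j)=1$ is equivalent to $p_iY_i=1+t_j$.

It remains to impose the equations $Z_i=\ell Y_i$, the required equations $p_iY_i=1+t_j$, and the linear equations of $\Psi'$. All of these are affine in the mobile variables. All hold at the base values, where $t=0$.

*Affine equations.* Take one such equation. Express it in the differences $X_i-1/2$, $Y_i-1/2$ and $Z_i-\ell/2$, and write its constant term as a rational multiple of $(1/2+\eta)-1/2$. Clear denominators and expand the integer coefficients by repeating terms. The equation becomes
$$\sum_{j=1}^r(P_j-Q_j)=0,\tag{13}$$
where each $P_j$ and $Q_j$ is a mobile or pinned variable. The original equation has boundedly many terms, whose coefficients have polynomially bounded numerators and denominators, so $r$ is polynomially bounded. Discarding empty equations and tripling the others, we may assume $r\ge3$.

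At the base values, $0<|P_j-Q_j|\le\eta$ and the terms sum to zero. Order them by taking a negative term whenever the current sum is positive, and a positive term otherwise. The partial sums $\sigma_j=\sum_{i\le j}(P_i-Q_i)$ then have base values in $[-\eta,\eta]$.

Introduce mobile variables $F_j,W_j,W'_j,E_j,E'_j$, with indices modulo $r$. Using (12), impose
$$\begin{aligned}
W_j+P_j+E_j&=W'_j+Q_j+E_j=3/2,\\
W'_j+F_{j+1}+E'_j&=W_{j+1}+F_j+E'_j=3/2.
\end{aligned}$$
These imply $W_{j+1}-F_{j+1}=W_j-F_j+P_j-Q_j$, and summing over $j$ gives (13). Conversely, if (13) holds, then for any numbers $G,F_1,\dots,F_r$ they are solved by
$$\begin{aligned}
W_j&=G+F_j+\sigma_{j-1},&W'_j&=G+F_j+\sigma_j,\\
E_j&=\tfrac32-W_j-P_j,&E'_j&=\tfrac32-W'_j-F_{j+1}.
\end{aligned}\tag{14}$$

We define the new base values by (14), with $|G|\le\eta$ and $|F_j-1/2|\le\eta$. Each then lies within $4\eta$ of $1/2$ or of $1-\ell/2$, as the anchors require.

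As functions of $G,F_1,\dots,F_r$, these $5r$ base values are nonconstant and affine. Since $r\ge3$, their linear parts differ except within the pairs $W_j,W'_j$, and each such pair differs by a nonzero constant. We want the values to be distinct from each other, from $T$, and from all earlier base values. This asks that polynomially many nonzero affine functions do not vanish.

Choose the parameters one at a time, from equally spaced rational grids with more points than there are conditions. Each nonconstant condition excludes just one value of the last parameter on which it depends. A suitable choice is therefore found in polynomial time.

*The ranking.* Order all variables by their base values, except that $X_0$ is placed immediately above the static variables of value $1/2+\eta$. Only static variables are now tied.

Any solution inducing this preorder satisfies all the imposed equations and has $t_0>0$. By Lemma 6.1(b), it gives a solution of $\Psi$.

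Conversely, suppose that $\Psi$ is solvable, and take a solution $t$ of $\Psi'$ close to zero with $t_0>0$. Define $X_i,Y_i,Z_i$ from $t$. Keep the static variables and the parameters $G,F_j$ unchanged, and define the remaining variables by (14). All the imposed equations hold. For $t$ close enough to zero, every mobile variable remains in its anchor's range, and variables with different base values keep their order. Also $X_0>1/2+\eta$. So this solution induces the prescribed preorder. Lemma 3.5 completes the reduction.

*Algebraic numbers.* Let $\alpha$ be a real root of a nonzero integer polynomial $f$. Choose rationals $r_1<\alpha<r_2$ such that $f$ has no other root in $[r_1,r_2]$. Using auxiliary variables, write
$$f(x_1)=0,\qquad x_1-r_1=x_2^2,\qquad r_2-x_1=x_3^2$$
as an arithmetic system. It is solvable, and every solution has $x_1=\alpha$. The resulting instance is therefore solvable, and every solution of it has $t_1/t_0=\alpha$. By Lemma 3.5, this quotient lies in the field generated by the weights. ∎

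In particular, take $\alpha$ to be the real root of $x^5-x-1$, which has Galois group $S_5$. We obtain a solvable acyclic instance in which no solution has all its weights expressible by radicals over $\mathbb Q$.

## 7 Conclusions and Future Work

We have determined how far the analytical approach of [3] extends for the weighted h-categorizer under a fixed rational floor $\ell$ and a fixed bound $\Delta\ge3$ on the number of attackers. Below $\Delta_c(\ell)$, propagation finds suitable rational degrees whenever the ranking is realisable, and formula (1) supplies the weights. Above it, solutions by radicals need not exist, and a polynomial-time decision procedure would imply $\mathrm P=\mathrm{NP}=\exists\mathbb R$.

Three questions remain open. First, our lower bound does not cover $\Delta\in\{1,2\}$ above the threshold, a case that arises only for floors greater than $1/2$.

Second, our hard instances contain ties. These are necessary for the algebraic obstruction: by continuity, the weights realising a strict ranking form a relatively open subset of $[\ell,1]^{\mathcal A}$, which contains rational points if it is nonempty. We have not settled the complexity of the problem for strict rankings above the threshold.

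Third, it would be useful to know which other kernel-based semantics of [3] have a similar threshold.
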